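\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\oc}[1]{\left]#1\right]}
\newcommand{\oo}[1]{\left]#1\right[}

\title{\textsf{The G\"unt\"urk--Thao theorem for convex sets:\\
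sharp exponents and a characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Bauschke and Tung, building on work of G\"unt\"urk and Thao, proved that relaxed projections onto finitely many polyhedral cones, applied in any order, satisfy $\sum_n\norm{x^{(n+1)}-x^{(n)}}^\gamma<+\infty$ for every $\gamma>0$.

We consider $N\geq2$ intersecting closed convex sets in a Hilbert space. If all subcollections obey an error bound with H\"older exponent $\theta\in\oc{0,1}$, then the series converges for every $\gamma>2-2\theta^{N-1}$. Polyhedral cones fall under the case $\theta=1$. The relaxation parameters may even approach $0$, provided that also $\gamma\geq2-\theta^{N-2}$. Both ranges are optimal for all $N$ and $\theta$, and so are our bounds on the number of long steps. Finally, the series is bounded on bounded sets of starting points for every $\gamma>0$ if and only if the error bounds hold for every $\theta<1$.
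\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 47H09, 65K05; Secondary 46C05, 90C25.

\noindent\textbf{Keywords:}
convex set, error bound, finite-length trajectory, H\"older regularity, innate regularity, polyhedral set, random products, relaxed projections.
}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space, $N\geq2$, $I:=\{1,\dots,N\}$,}}
\end{equation}
and that
\begin{equation}
\boxed{\text{$\cC=(C_i)_{i\in I}$ consists of closed convex subsets of $X$ with a common point.}}
\end{equation}
Let $\cJ$ be the set of nonempty subsets of $I$, and put $C_J:=\bigcap_{j\in J}C_j$ for $J\in\cJ$. We write $P_i$ for the projector onto $C_i$, and $d_i$, $d_J$ for the distance functions of $C_i$, $C_J$. Given $\Lambda\subseteq[0,2]$, a \emph{$\Lambda$-trajectory} is a sequence in $X$ of the form
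\begin{equation}
\boxed{x^{(n+1)}=(1-\lambda_n)x^{(n)}+\lambda_nP_{i_n}x^{(n)},\quad\text{where $i_n\in I$ and $\lambda_n\in\Lambda$ are arbitrary.}}
\end{equation}
Its step lengths, and the number of its steps longer than $\eps$, are denoted by
\begin{equation}
s_n:=\norm{x^{(n+1)}-x^{(n)}}\quad\text{and}\quad M(\eps):=\#\menge{n\in\NN}{s_n>\eps}.
\end{equation}

If the $\lambda_n$ stay away from $2$, then $\sum_ns_n^2<+\infty$ by Fact~\ref{f:fejer} below. Smaller exponents require assumptions on the sets. Closed linear subspaces $C_i$ are called \emph{innately regular} if $\sum_{j\in J}C_j^\perp$ is closed for every $J\in\cJ$. The next two results, \cite[Theorem~1.1]{GT} and \cite[Theorem~3.2]{BT}, are our point of departure.

\begin{fact}[G\"unt\"urk and Thao]\label{f:GT}
If $\cC$ consists of innately regular closed linear subspaces and $\lambda\in\oc{0,1}$, then every $[\lambda,2-\lambda]$-trajectory satisfies
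\begin{equation}\label{e:GT}
\sum_{n=0}^\infty s_n^\gamma<+\infty\quad\text{for all $\gamma>0$.}
\end{equation}
\end{fact}

\begin{fact}[Bauschke and Tung]\label{f:BT}
The conclusion of Fact~\ref{f:GT} also holds if $\cC$ consists of polyhedral cones.
\end{fact}

The proof of Fact~\ref{f:BT} replaces the cones by the spans of their faces and then invokes Fact~\ref{f:GT}. The paper \cite{BT} also exhibits two convex sets in $\RR^2$, and two convex cones in $\RR^3$, for which the series diverges for every $\gamma\in\oo{0,2}$. In these two examples the sets touch to infinite order.

We shall see that the order of contact is what governs \eqref{e:GT}. For $\theta\in\oc{0,1}$, call $\cC$ \emph{innately $\theta$-regular on} a set $B\subseteq X$ if there is $\kappa\geq1$ such that every $x\in B$ satisfies
\begin{equation}\label{e:reg}
(\forall J\in\cJ)\quad d_J(x)\leq\kappa\max_{j\in J}d_j(x)^\theta.
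\end{equation}
Call $\cC$ \emph{innately $\theta$-regular} if it is so on every bounded set.

The idea of imposing regularity on all subcollections is due to Bauschke \cite{B95}, who used it to prove norm convergence. H\"older error bounds are known to give convergence rates under cyclic and quasi-cyclic control; see Borwein, Li and Yao \cite{BLY} and Borwein, Li and Tam \cite{BLT}. For linear maps, finite length (the case $\gamma=1$) was studied by Vladimirov, Elsner and Beyn \cite{VEB}, and length bounds for weighted projections onto hyperplanes appear in \cite[Appendix~B.4]{ST}. G\"unt\"urk and Thao \cite{GT} also bound $M(\eps)$ for subspaces by a power of $\ln(1/\eps)$. Sums of small powers play a similar role in Chazelle's work on averaging systems \cite{Ch}. The recent papers \cite{BT2,RC} treat the related problem of boundedness when the sets have no common point.

\emph{Our aim is to determine exactly which powers of the step lengths are forced to be summable by innate $\theta$-regularity, and to identify the collections for which \eqref{e:GT} holds uniformly.}

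The results are the following.
\begin{itemize}[itemsep=0pt]
\item The main result, Theorem~\ref{t:main}, gives $\sum_ns_n^\gamma<+\infty$ for all $\gamma>2-2\theta^{N-1}$, together with bounds on $M(\eps)$. The case $\theta=1$ contains Facts~\ref{f:GT} and~\ref{f:BT}, neither of which is used in the proof. It also covers all intersecting polyhedra and, in finite dimensions, all convex sets whose relative interiors have a common point.
\item The same theorem removes the lower bound on the relaxation parameters when also $\gamma\geq2-\theta^{N-2}$. In particular, if $\theta=1$, then all $[0,2-\lambda]$-trajectories have finite length.
\item Property \eqref{e:GT} holds uniformly over bounded sets of starting points \emph{if and only if} $\cC$ is innately $\theta$-regular for every $\theta<1$ (Theorem~\ref{t:char}).
\item For every $N$ and $\theta$, a single collection in $\RR^N$ shows that neither range of exponents can be enlarged, even by an endpoint, and that the bounds on $M(\eps)$ have the optimal order (Example~\ref{ex:sharp}).
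\end{itemize}

Section~\ref{s:energy} contains the basic estimate, which rests on a potential function built from all the intersections $C_J$. The main result and its special cases are derived in Section~\ref{s:main}. The converse is proved in Section~\ref{s:converse}, and the limiting examples are constructed in Section~\ref{s:sharp}.

We write $\NN=\{0,1,2,\dots\}$ and refer to \cite{BC} for unexplained terminology.

\section{Estimates for normalized trajectories}\label{s:energy}

\subsection*{Fej\'er monotonicity and heights}

We start with a standard inequality.

\begin{fact}\label{f:fejer}
Let $x\in X$, $z\in C_i$, $\mu\in[0,2]$, and $y:=(1-\mu)x+\mu P_ix$. Then
\begin{equation}
\norm{y-z}^2\leq\norm{x-z}^2-\mu(2-\mu)d_i(x)^2.
\end{equation}
\end{fact}
\begin{proof}
Expand $\norm{(x-z)+\mu(P_ix-x)}^2$ and use $\scal{x-z}{P_ix-x}\leq-d_i(x)^2$, which is the projection theorem \cite[Theorem~3.16]{BC}.
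\end{proof}

Define the \emph{height} $h(J)$ of $J\in\cJ$ as the largest $l$ for which there is a chain
$C_{J_1}\supsetneq\dots\supsetneq C_{J_l}=C_J$ with $J_1,\dots,J_l\in\cJ$. Along such a chain, the nonempty sets $\{i\in I\mid C_{J_k}\subseteq C_i\}$ increase strictly. Hence
\begin{equation}\label{e:height}
1\leq h(J)\leq h(I)\leq N,\qquad\text{and}\qquad C_{J'}\subsetneq C_J\ \Rightarrow\ h(J')\geq h(J)+1.
\end{equation}
Here and in Section~\ref{s:main},
\begin{equation}\label{e:m}
\boxed{\text{$m$ is an integer with $m\geq\max\{2,h(I)\}$; one may always take $m=N$.}}
\end{equation}

\subsection*{The potential function}

For the rest of this section, fix $\lambda,\theta\in\oc{0,1}$, $\kappa\geq1$, and a $[0,2-\lambda]$-trajectory such that
\begin{equation}\label{e:normal}
\boxed{\text{$\delta_n:=d_{i_n}(x^{(n)})\leq\tfrac14$ and \eqref{e:reg} holds at $x=x^{(n)}$, for every $n\in\NN$.}}
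\end{equation}
Thus $s_n=\lambda_n\delta_n$. In this section, $K$ denotes positive constants that may change from line to line and depend only on $N,m,\lambda,\theta,\kappa$ (and, in Proposition~\ref{p:small}, on $a$).

We sort the steps according to which sets are no farther away than the one being used:
\begin{equation}
J_n:=\menge{j\in I}{d_j(x^{(n)})\leq\delta_n},\qquad
A_k:=\menge{n\in\NN}{h(J_n)\geq k}\quad(1\leq k\leq m).
\end{equation}
Note that $i_n\in J_n$ and $A_1=\NN$. For $t\in\oc{0,1}$, introduce the radii
\begin{equation}
r_0(t):=t/2,\qquad r_l(t):=(2\kappa)^{l-1}t^{\theta^{l-1}}\quad(1\leq l\leq m).
\end{equation}
Since $\kappa\geq1$ and $t,\theta\leq1$, they satisfy
\begin{equation}\label{e:radii}
r_l(t)\leq\tfrac12r_{l+1}(t)\quad(0\leq l<m),\qquad
\kappa r_l(t)^\theta\leq\tfrac12r_{l+1}(t)\quad(1\leq l<m).
\end{equation}
Finally, for $1\leq k\leq m$, $n\in\NN$ and $r>0$, set
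\begin{align}
H_k(t)&:=\menge{n\in A_k}{\delta_n>r_{k-1}(t)},\\
D_n(r)&:=\max_{J\in\cJ}\Big(\min\big\{r,d_J(x^{(n)})+s_n\big\}^2-\min\big\{r,d_J(x^{(n)})\big\}^2\Big)\in[0,r^2].\label{e:D}
\end{align}

The next inequality bounds the short steps in $A_k$ in terms of the long steps in $A_{k+1},\dots,A_m$. All our upper bounds follow from it by downward induction on $k$.

\begin{proposition}\label{p:key}
For $1\leq k\leq m$ and $t\in\oc{0,1}$, we have
\begin{equation}\label{e:key}
\lambda\sum_{n\in A_k\smallsetminus H_k(t)}\lambda_n\delta_n^2
\leq r_m(t)^2+\sum_{l=k}^{m-1}\ \sum_{n\in H_{l+1}(t)}D_n\big(r_l(t)\big).
\end{equation}
\end{proposition}
\begin{proof}
We suppress $t$. Define $\Psi\colon X\to[0,r_m^2]$ by
\begin{equation}\label{e:Psi}
\Psi(x):=\max\Big(\{0\}\cup\menge{r_{h(J)}^2-d_J(x)^2}{J\in\cJ,\ h(J)\geq k}\Big).
\end{equation}
Let $g_n:=\lambda\lambda_n\delta_n^2$ if $n\in A_k\smallsetminus H_k$, and $g_n:=0$ otherwise. By telescoping, it is enough to show that for every $n$,
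\begin{equation}\label{e:onestep}
g_n\leq\Psi(x^{(n+1)})-\Psi(x^{(n)})+\sum_{l=k}^{m-1}\mathbf{1}_{\{n\in H_{l+1}\}}D_n(r_l).
\end{equation}

We first check that $\Psi(x^{(n)})>0$ whenever $n\in A_k\smallsetminus H_k$. If $k=1$, then $J=\{i_n\}$ satisfies $d_J(x^{(n)})=\delta_n\leq r_0<r_{h(J)}$. If $k\geq2$, then $J=J_n$ satisfies $h(J)\geq k$ and, by \eqref{e:reg} and \eqref{e:radii},
\[
d_J(x^{(n)})\leq\kappa\delta_n^\theta\leq\kappa r_{k-1}^\theta<r_k\leq r_{h(J)}.
\]
Consequently, if $\Psi(x^{(n)})=0$, then $g_n=0$ and \eqref{e:onestep} holds.

So assume that $\Psi(x^{(n)})>0$. Pick $J$ attaining the maximum in \eqref{e:Psi} at $x^{(n)}$, and put $l:=h(J)\geq k$. Then
\begin{equation}\label{e:active}
\Psi(x^{(n)})=r_l^2-d_J(x^{(n)})^2\quad\text{and}\quad\max_{j\in J}d_j(x^{(n)})\leq d_J(x^{(n)})<r_l.
\end{equation}

\emph{Case 1: $C_J\subseteq C_{i_n}$.}
Apply Fact~\ref{f:fejer} with $z$ the projection of $x^{(n)}$ onto $C_J$. As $2-\lambda_n\geq\lambda$, we get
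$d_J(x^{(n+1)})^2\leq d_J(x^{(n)})^2-\lambda\lambda_n\delta_n^2$.
Therefore $\Psi(x^{(n+1)})\geq\Psi(x^{(n)})+g_n$, which gives \eqref{e:onestep}.

\emph{Case 2: $C_J\not\subseteq C_{i_n}$.}
Put $J':=J\cup\{i_n\}$. By \eqref{e:height}, $l+1\leq h(J')\leq m$. If we had $\delta_n\leq r_l$, then \eqref{e:reg}, \eqref{e:radii} and \eqref{e:active} would give $d_{J'}(x^{(n)})\leq\kappa r_l^\theta\leq r_{l+1}/2$, and so
\[
\Psi(x^{(n)})\geq r_{h(J')}^2-d_{J'}(x^{(n)})^2\geq\tfrac34r_{l+1}^2>r_l^2,
\]
contrary to \eqref{e:active}. Hence $\delta_n>r_l\geq r_{k-1}$, and thus $g_n=0$. Moreover, $J'\subseteq J_n$ by \eqref{e:active}, so that $h(J_n)\geq l+1$ and $n\in H_{l+1}$. Since $d_J$ is $1$-Lipschitz,
\[
\Psi(x^{(n+1)})\geq r_l^2-\min\big\{r_l,d_J(x^{(n)})+s_n\big\}^2\geq\Psi(x^{(n)})-D_n(r_l).
\]
This again gives \eqref{e:onestep}.
\end{proof}

\subsection*{Counting the long steps}

For $\eps\in\oc{0,1}$, put
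\begin{equation}\label{e:Phi}
\Phi_m(\eps):=\begin{cases}
\eps^{-(2-2\theta^{m-1})},&\text{if $\theta<1$;}\\
\ln^m(2/\eps),&\text{if $\theta=1$ and $\lambda<1$;}\\
\ln^{m-1}(2/\eps),&\text{if $\theta=\lambda=1$.}
\end{cases}
\end{equation}

\begin{proposition}\label{p:count}
If $\lambda_n\geq\lambda$ for all $n$, then $M(\eps)\leq K\Phi_m(\eps)$ for all $\eps\in\oc{0,1}$.
\end{proposition}
\begin{proof}
For $j\in\NN$, let $t_j:=2^{-j}$ and $\beta_k(j):=\#H_k(t_j)$. Then $\beta_k(0)=0$, because $r_{k-1}(1)\geq1/2>\delta_n$. Every $n\in H_k(t_{j+1})\smallsetminus H_k(t_j)$ satisfies $\delta_n>r_{k-1}(t_{j+1})\geq r_{k-1}(t_j)/2$. It therefore contributes at least $\lambda^2r_{k-1}(t_j)^2/4$ to the left side of \eqref{e:key} with $t=t_j$. Using $D_n(r)\leq r^2$, we obtain
\begin{equation}\label{e:rec}
\beta_k(j+1)\leq\beta_k(j)+\frac{4}{\lambda^2r_{k-1}(t_j)^2}
\Big(r_m(t_j)^2+\sum_{l=k}^{m-1}r_l(t_j)^2\beta_{l+1}(j)\Big).
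\end{equation}
We claim that, for $k=m,m-1,\dots,1$ and all $j\in\NN$,
\begin{equation}\label{e:beta}
\beta_k(j)\leq\begin{cases}
K\,r_m(t_j)^2/r_{k-1}(t_j)^2,&\text{if $\theta<1$;}\\
K\,j^{m-k+1},&\text{if $\theta=1$.}
\end{cases}
\end{equation}
Assume this for all indices larger than $k$; for $k=m$ the assumption is void.

If $\theta<1$, then the last term in \eqref{e:rec} is at most $Kr_m(t_j)^2/r_{k-1}(t_j)^2$. As a function of $j$, this is a geometric sequence, and its ratio exceeds $1$ because $m\geq2$ and $k\leq m$. Summing over $j$ gives \eqref{e:beta}. If $\theta=1$, then the quotients of the radii do not depend on $j$. The last term in \eqref{e:rec} is then at most $K(j+1)^{m-k}$, and summing gives \eqref{e:beta} again.

Now choose $j\in\NN$ with $t_j\leq\eps<2t_j$. If $s_n>\eps$, then $\delta_n\geq s_n/2>r_0(t_j)$. Thus $M(\eps)\leq\beta_1(j)$, which settles the first two cases of \eqref{e:Phi}.

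In the third case, all $\lambda_n$ equal $1$. If $n\geq1$ and $s_n>\eps$, then $\delta_n>r_1(t_j)$ and $x^{(n)}\in C_{i_{n-1}}\smallsetminus C_{i_n}$. It follows that $i_{n-1},i_n\in J_n$ and $C_{J_n}\subsetneq C_{i_{n-1}}$, so $n\in H_2(t_j)$. Hence $M(\eps)\leq1+\beta_2(j)$, and \eqref{e:beta} applies.
\end{proof}

\subsection*{Small relaxation parameters}

When the $\lambda_n$ may approach $0$, we integrate \eqref{e:key} over all scales.

\begin{proposition}\label{p:small}
If $0<a\leq\theta^{m-2}$ and $a<2\theta^{m-1}$, then $\sum_{n=0}^\infty\lambda_n\delta_n^{2-a}\leq K$.
\end{proposition}
\begin{proof}
Write $r_l(t)=c_lt^{\tau_l}$, where $c_l\geq1/2$, $\tau_0=1$, and $\tau_l=\theta^{l-1}$ for $l\geq1$. Put $b_l:=a/\tau_l$. Then $b_0=a$, and $b_l\in\oc{0,1}$ for $0\leq l\leq m-1$. Set
\[
S_k:=\sum_{n\in A_k}\lambda_n\delta_n^{2-b_{k-1}}\in[0,+\infty]\quad(1\leq k\leq m).
\]
We integrate \eqref{e:key} over $\oc{0,1}$ against $t^{-a-1}\,dt$. All terms are nonnegative, so sums and integrals may be interchanged. The substitution $r=r_l(t)$ turns this measure into $c_l^{b_l}\tau_l^{-1}r^{-b_l-1}\,dr$ on $\oc{0,c_l}$. Indices with $\delta_n=0$ contribute nothing and are ignored.

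An index $n\in A_k$ occurs on the left side of \eqref{e:key} exactly when $r_{k-1}(t)\geq\delta_n$. Because $2\delta_n\leq c_{k-1}$, the set of these $t$ has measure at least
\[
c_{k-1}^{b_{k-1}}\tau_{k-1}^{-1}\int_{\delta_n}^{2\delta_n}r^{-b_{k-1}-1}\,dr\geq K^{-1}\delta_n^{-b_{k-1}}.
\]
The integral of the left side is thus at least $K^{-1}S_k$.

On the right side, $\int_0^1r_m(t)^2t^{-a-1}\,dt\leq K$ because $a<2\tau_m$. For the remaining terms, note that if $d,s\geq0$, $\delta>0$ and $b\in\oc{0,1}$, then
\begin{align*}
\int_0^\delta\big(\min\{r,d+s\}^2-\min\{r,d\}^2\big)\frac{dr}{r^{b+1}}
&=\int_d^{d+s}2u\int_0^\delta\mathbf{1}_{\{u<r\}}\frac{dr}{r^{b+1}}\,du\\
&\leq\frac2b\int_d^{d+s}\mathbf{1}_{\{u<\delta\}}u^{1-b}\,du
\leq\frac2b\,s\,\delta^{1-b}.
\end{align*}
An index $n\in A_{l+1}$ belongs to $H_{l+1}(t)$ exactly when $r_l(t)<\delta_n$. Bounding the maximum in \eqref{e:D} by the sum over $\cJ$, we see that the pair $(l,n)$ contributes at most
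\[
K\int_0^{\delta_n}D_n(r)\,r^{-b_l-1}\,dr\leq Ks_n\delta_n^{1-b_l}=K\lambda_n\delta_n^{2-b_l}.
\]
We have shown that $S_k\leq K\big(1+\sum_{l=k}^{m-1}S_{l+1}\big)$ for $1\leq k\leq m$. Downward induction yields $S_1\leq K$, which is the assertion.
\end{proof}

\section{General extension to H\"older regular convex sets}\label{s:main}

We now drop the normalization \eqref{e:normal}.

\begin{theorem}[main result]\label{t:main}
Let $\lambda,\theta\in\oc{0,1}$, and let $m$ be as in \eqref{e:m}, for instance $m=N$. Suppose that $\cC$ is innately $\theta$-regular on a closed ball $B$ centered at a point of $C_I$. Then the following hold, with finite constants $K$ and $K_\gamma$ that do not depend on the trajectory.
\begin{enumerate}
\item Every $[\lambda,2-\lambda]$-trajectory starting in $B$ satisfies
\begin{equation}
\sum_{n=0}^\infty\norm{x^{(n+1)}-x^{(n)}}^\gamma\leq K_\gamma\quad\text{for all $\gamma>2-2\theta^{m-1}$.}
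\end{equation}
Moreover, $M(\eps)\leq K\Phi_m(\eps)$ for all $\eps\in\oc{0,1}$, where $\Phi_m$ is given by \eqref{e:Phi}.
\item Every $[0,2-\lambda]$-trajectory starting in $B$ satisfies
\begin{equation}
\sum_{n=0}^\infty\norm{x^{(n+1)}-x^{(n)}}^\gamma\leq K_\gamma\quad\text{whenever $\gamma>2-2\theta^{m-1}$ and $\gamma\geq2-\theta^{m-2}$.}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R>0$ be the radius of $B$, and let $\kappa$ be as in \eqref{e:reg}. By Fact~\ref{f:fejer}, the trajectory stays in $B$. Hence $d_{i_n}(x^{(n)})\leq R$ and $s_n\leq2R$. Multiply the sets and the trajectory by $1/(4R)$. This preserves heights, and the rescaled trajectory satisfies \eqref{e:normal} with $\max\{1,\kappa(4R)^{\theta-1}\}$ in place of $\kappa$.

\emph{(i)}: If $\eps\geq2R$, then $M(\eps)=0$. Otherwise, apply Proposition~\ref{p:count} with $\eps/(4R)$ and note that $\Phi_m(\eps/(4R))/\Phi_m(\eps)$ is bounded. This proves the estimate for $M(\eps)$. The estimate for the series follows from it, because $M$ is nonincreasing and
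\[
\sum_{n=0}^\infty s_n^\gamma=\gamma\int_0^{2R}\eps^{\gamma-1}M(\eps)\,d\eps.
\]

\emph{(ii)}: The stated range contains exponents below $2$, and $s_n\leq2R$, so we may assume that $\gamma<2$. Since $\gamma\geq1$, we have $s_n^\gamma\leq2^{\gamma-1}\lambda_nd_{i_n}(x^{(n)})^\gamma$. Now apply Proposition~\ref{p:small} with $a=2-\gamma$ to the rescaled trajectory.
\end{proof}

Known error bounds supply many collections to which the theorem applies. As usual, a set is \emph{polyhedral} if it is a finite intersection of closed halfspaces.

\begin{fact}\label{f:eb}
The following hold.
\begin{enumerate}
\item If all $C_i$ are polyhedral, or if they are innately regular closed linear subspaces, then $\cC$ is innately $1$-regular on all of $X$.
\item Suppose that $X$ is finite-dimensional and that some point of $C_I$ lies in the relative interior of every nonpolyhedral $C_i$. Then $\cC$ is innately $1$-regular.
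\item Suppose that $X$ is finite-dimensional and that all $C_i$ are semialgebraic. Then for every closed ball $B$ there is $\theta\in\oc{0,1}$ such that $\cC$ is innately $\theta$-regular on $B$.
\end{enumerate}
\end{fact}
\begin{proof}
Each hypothesis passes to subcollections. For (i), see \cite[Corollary~5.26 and Theorem~5.19]{BB}; the polyhedral case is Hoffman's error bound. For (ii), see \cite[Corollary~3]{BBL}. In (iii), the functions $d_J$ and $\max_{j\in J}d_j$ are continuous and semialgebraic and have the same zeros. Apply the \L{}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} on $B$ for each $J$, and take the smallest of the resulting exponents.
\end{proof}

The first corollary contains Facts~\ref{f:GT} and~\ref{f:BT}.

\begin{corollary}[polyhedra and subspaces]\label{c:poly}
Let $\cC$ be as in Fact~\ref{f:eb}(i), and let $\lambda\in\oc{0,1}$. For every $\gamma>0$ there is $K_\gamma$ such that all $[\lambda,2-\lambda]$-trajectories satisfy
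\begin{equation}
\sum_{n=0}^\infty s_n^\gamma\leq K_\gamma\,d_I(x^{(0)})^\gamma.
\end{equation}
If $\gamma\geq1$, then the same is true for all $[0,2-\lambda]$-trajectories.
\end{corollary}
\begin{proof}
The trajectory is constant if $x^{(0)}\in C_I$. Otherwise, follow the proof of Theorem~\ref{t:main} with the ball of radius $R=d_I(x^{(0)})$ centered at the projection of $x^{(0)}$ onto $C_I$. Since $\theta=1$, rescaling does not change $\kappa$. The bound on $\sum_n(s_n/(4R))^\gamma$ is therefore independent of $x^{(0)}$.
\end{proof}

\begin{corollary}[nonpolyhedral sets in Euclidean space]
Let $\lambda\in\oc{0,1}$.
\begin{enumerate}
\item In the setting of Fact~\ref{f:eb}(ii), every $[\lambda,2-\lambda]$-trajectory satisfies \eqref{e:GT}, and every $[0,2-\lambda]$-trajectory has finite length.
\item In the setting of Fact~\ref{f:eb}(iii), for every bounded set $B$ there is $\gamma\in\oo{0,2}$ such that $\sum_ns_n^\gamma$ is bounded over all $[0,2-\lambda]$-trajectories starting in $B$.
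\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} on a sufficiently large ball.
\end{proof}

In the setting of Fact~\ref{f:BT}, we can combine our estimate with the passage from cones to subspaces used in \cite{BT}. The resulting exponent does not involve the number of faces.

\begin{corollary}[polyhedral cones]\label{c:cones}
Suppose that $C_i=\{x\in X\mid(\forall a\in E_i)\ \scal{a}{x}\leq0\}$, where each $E_i\subseteq X\smallsetminus\{0\}$ is finite, and that $E:=\bigcup_{i\in I}E_i$ spans a subspace of dimension $q\geq2$. Let $\lambda\in\oc{0,1}$. Then there is $K$ such that all $[\lambda,2-\lambda]$-trajectories satisfy
\begin{equation}
(\forall\eps\in\oc{0,1})\quad M\big(\eps\norm{x^{(0)}}\big)\leq K\ln^{\min\{N,q\}}(2/\eps).
\end{equation}
If $\lambda=1$, then the exponent can be lowered by $1$.
\end{corollary}
\begin{proof}
By homogeneity, we may assume that $\norm{x^{(0)}}=1$. Fact~\ref{f:eb}(i) and Theorem~\ref{t:main}(i) give $M(\eps)\leq K\Phi_N(\eps)$ with $\theta=1$. It remains to prove this bound with $q$ in place of $N$.

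Let $x\notin C_i$ and $F:=\{a\in E_i\mid\scal{a}{P_ix}=0\}$. By the Karush--Kuhn--Tucker conditions, the nonzero vector $x-P_ix$ is a nonnegative combination of $F$. Thus $F\neq\varnothing$, and $P_ix$ is the projection of $x$ onto $F^\perp$. After deleting the steps of length $0$, we therefore have a trajectory, or an initial segment of one, for the collection $(F^\perp)_{\varnothing\neq F\subseteq E}$. These subspaces are polyhedral. Their intersections have codimensions in $\{1,\dots,q\}$, so all heights are at most $q$. Now use Theorem~\ref{t:main}(i) with $m=q$.
\end{proof}

\section{Impossibility to drop the regularity assumption}\label{s:converse}

A uniform bound for a single exponent below $1$ already implies an error bound.

\begin{proposition}\label{p:converse}
Let $\gamma\in\oo{0,1}$ and $B\subseteq X$. Suppose that $\sum_ns_n^\gamma\leq K<+\infty$ for every $\{1\}$-trajectory starting in $B$. Then $\cC$ is innately $(1-\gamma)$-regular on $B$.
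\end{proposition}
\begin{proof}
Let $x\in B$, $J\in\cJ$, and $\delta:=\max_{j\in J}d_j(x)$. Let $T$ be the composition of the $P_j$, $j\in J$, in some order. For $j\in J$ and $y\in X$,
\[
\norm{P_jy-x}\leq\norm{P_jy-P_jx}+\norm{P_jx-x}\leq\norm{y-x}+\delta.
\]
Hence $\norm{Tx-x}\leq N\delta$. Since $T$ is nonexpansive, $\sigma_k:=\norm{T^{k+1}x-T^kx}\leq N\delta$ for all $k\in\NN$. Each $\sigma_k$ is at most the sum of the step lengths in one cycle of the cyclic trajectory starting at $x$. By subadditivity of $u\mapsto u^\gamma$, we get $\sum_k\sigma_k^\gamma\leq K$. By Bregman's theorem \cite{Br}, $(T^kx)_{k\in\NN}$ converges weakly to a point of $C_J$. As the norm is weakly lower semicontinuous,
\[
d_J(x)\leq\sum_{k=0}^\infty\sigma_k\leq(N\delta)^{1-\gamma}\sum_{k=0}^\infty\sigma_k^\gamma\leq KN^{1-\gamma}\delta^{1-\gamma}.\qedhere
\]
\end{proof}

\begin{theorem}[characterization]\label{t:char}
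For every $\lambda\in\oc{0,1}$, the following are equivalent.
\begin{enumerate}
\item For every $\gamma>0$ and every bounded $B\subseteq X$, the sum $\sum_ns_n^\gamma$ is bounded over all $[\lambda,2-\lambda]$-trajectories starting in $B$.
\item $\cC$ is innately $\theta$-regular for every $\theta\in\oo{0,1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(i)$\Rightarrow$(ii)}: Use Proposition~\ref{p:converse} with $\gamma=1-\theta$.

\emph{(ii)$\Rightarrow$(i)}: Choose $\theta<1$ with $2-2\theta^{N-1}<\gamma$, and apply Theorem~\ref{t:main}(i) on a ball containing $B$.
\end{proof}

The uniformity in (i) is used in the proof; we make no claim about collections for which each series is merely finite. Condition (ii) is strictly weaker than innate $1$-regularity:

\begin{example}[all exponents without a linear error bound]
Let $f(u):=|u|/\ln(1/|u|)$ for $0<|u|\leq1/2$, let $f(0):=0$, and let $f:=+\infty$ elsewhere. The sets $C_1:=\RR\times\{0\}$ and $C_2:=\operatorname{epi}f$ in $\RR^2$ satisfy the conditions of Theorem~\ref{t:char}, but they are not innately $1$-regular.
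\end{example}
\begin{proof}
On $\oo{0,1/2}$, the derivative $f'(u)=1/\ln(1/u)+1/\ln^2(1/u)$ is positive and increasing. Hence $C_2$ is closed and convex, and $C_I=\{0\}$. Fix $\theta\in\oo{0,1}$. There is $K$ such that $|u|\leq Kf(u)^\theta$ whenever $|u|\leq1/2$. Given $x\in\RR^2$, put $\delta:=\max\{d_1(x),d_2(x)\}$ and $(u,v):=P_2x$. Then $0\leq f(u)\leq v\leq2\delta$, so
\[
d_I(x)=\norm{x}\leq\delta+v+|u|\leq3\delta+K(2\delta)^\theta.
\]
This yields \eqref{e:reg} on bounded sets. On the other hand, for $x=(u,0)$ we have $d_I(x)=|u|$, whereas $\delta\leq f(u)=o(|u|)$ as $u\to0$.
\end{proof}

\section{Impossibility to improve the exponents: limiting examples in \texorpdfstring{$\RR^N$}{RN}}\label{s:sharp}

Fix $\theta\in\oc{0,1}$ and put $p:=1/\theta$. In this section $X=\RR^N$, with standard basis $e_1,\dots,e_N$, and
\begin{equation}\label{e:sets}
\boxed{C_1:=\menge{x}{x_1=0},\qquad C_k:=\menge{x}{(\forall j<k)\ \ |x_k|^p\leq x_j}\quad(2\leq k\leq N).}
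\end{equation}
These sets are closed and convex and contain $0$. They are polyhedral cones if $\theta=1$, and they are semialgebraic if $\theta$ is rational.

The construction is recursive. A projection onto $C_k$ decreases the $k$th coordinate but makes the earlier ones positive, and many projections onto $C_1,\dots,C_{k-1}$ can then be spent on bringing those back towards $0$. We begin by checking regularity and computing the projections.

\begin{proposition}\label{p:exreg}
The collection \eqref{e:sets} is innately $\theta$-regular.
\end{proposition}
\begin{proof}
Let $B$ be a closed ball centered at $0$, and let $L$ be a common Lipschitz constant on $B$ of the convex functions $x\mapsto|x_k|^p-x_j$. Take $x\in B$ and $J\in\cJ$. The number $\delta:=\max_{j\in J}d_j(x)$ is at most the radius of $B$, so $\delta$ is bounded by a constant multiple of $\delta^\theta$. Since $P_kx\in B$,
\begin{equation}\label{e:viol}
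(\forall k\in J)(\forall j<k)\quad|x_k|^p-x_j\leq L\delta.
\end{equation}

Suppose that $1\in J$. Then $|x_1|\leq\delta$. By \eqref{e:viol}, $|x_k|\leq((L+1)\delta)^\theta$ for $k\in J\smallsetminus\{1\}$, and $x_j\geq-L\delta$ for $j<\max J$. Replace by $0$ all $x_j$ with $j\in J$, and all negative $x_j$ with $j<\max J$. The resulting point lies in $C_J$, and its distance to $x$ is at most a constant multiple of $\delta^\theta$.

Suppose that $1\notin J$. The point $z:=(2^{-1},\dots,2^{-N})$ satisfies $|z_k|^p-z_j\leq-2^{-N}$ for all $j<k$. Put $\nu:=\min\{1,2^NL\delta\}$. By convexity and \eqref{e:viol}, $(1-\nu)x+\nu z\in C_J$. Hence $d_J(x)\leq2^NL\delta\norm{x-z}$, which suffices.
\end{proof}

For $2\leq k\leq N$, the function
\begin{equation}
\psi_k(v):=v+(k-1)p\,v^{2p-1}
\end{equation}
is an increasing bijection of $\RR_+$; denote its inverse by $\varphi_k$. Since $\psi_k(v)>v$ for $v>0$, the iterates $\varphi_k^n(u)$ decrease to $0$ for every $u\geq0$. Let $\pi_k$ be the map on $\RR^N$ that replaces the first $k$ coordinates by $0$, and put
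\begin{equation}
Q:=\menge{x\in\RR_+^N}{x_N>0}.
\end{equation}

\begin{proposition}\label{p:exproj}
Every $[0,1]$-trajectory starting in $Q$ stays in $Q$. Moreover, if $k\geq2$, $u\geq0$, and $y=\pi_ky\in\RR_+^N$, then
\begin{equation}\label{e:proj}
P_k(ue_k+y)=v^p(e_1+\dots+e_{k-1})+ve_k+y,\quad\text{where $v=\varphi_k(u)$.}
\end{equation}
\end{proposition}
\begin{proof}
Let $x\in\RR_+^N$ and $k\geq2$. Among the points of $C_k$ with $k$th coordinate $v$, the one nearest to $x$ has coordinates $\max\{x_j,|v|^p\}$ for $j<k$ and $x_j$ for $j>k$. So the $k$th coordinate of $P_kx$ minimizes the strictly convex function
\[
F(v):=(v-x_k)^2+\sum_{j<k}\max\{0,|v|^p-x_j\}^2.
\]
The sum is $O(v^2)$ as $v\to0$, and thus $F'(0)=-2x_k$. The minimizer is therefore $0$ if $x_k=0$, and positive if $x_k>0$. This shows that $P_k(Q)\subseteq Q$. Also $P_1(Q)=\pi_1(Q)\subseteq Q$, and $Q$ is convex, which proves the first claim. If $x=ue_k+y$, then $F'(v)=2(\psi_k(v)-u)$ for $v\geq0$, and \eqref{e:proj} follows.
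\end{proof}

Now fix $\mu\in\oc{0,1}$ and a set $\Lambda$ with $\{\mu,1\}\subseteq\Lambda\subseteq[0,1]$. For $\eps\in\oc{0,1}$, let $V_\eps(x)$ be the supremum of the number of steps longer than $\eps$, taken over all finite initial segments of $\Lambda$-trajectories starting at $x$. For a fixed finite list of indices and parameters, the step lengths depend continuously on $x$, so the number of those exceeding $\eps$ is lower semicontinuous in $x$. Hence
\begin{equation}\label{e:lsc}
\text{$V_\eps$ is lower semicontinuous.}
\end{equation}
Furthermore, if one admissible step leads from $x$ to $y$, then
\begin{equation}\label{e:dp}
V_\eps(x)\geq\mathbf{1}_{\{\norm{y-x}>\eps\}}+V_\eps(y).
\end{equation}
With the convention $0^0=1$, define nondecreasing functions on $\RR_+$, depending on $\eps$, by
\begin{equation}\label{e:G}
G_1(u):=\#\menge{n\in\NN}{\mu(1-\mu)^nu>\eps},\qquad
G_k(u):=\sum_{n=1}^\infty G_{k-1}\big((\varphi_k^n(u))^p\big)\quad(2\leq k\leq N).
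\end{equation}

\begin{proposition}\label{p:cascade}
For all $x\in\RR_+^N$ and $k\in I$, we have $V_\eps(x)\geq G_k(x_k)+V_\eps(\pi_kx)$.
\end{proposition}
\begin{proof}
We use induction on $k$. Repeated steps towards $C_1$ with parameter $\mu$ have lengths $\mu(1-\mu)^nx_1$, and the iterates converge to $\pi_1x$. So the case $k=1$ follows from \eqref{e:dp} and \eqref{e:lsc}.

Let $k\geq2$, and put $y:=\pi_kx$ and $u_n:=\varphi_k^n(x_k)$. The induction hypothesis gives $V_\eps(x)\geq V_\eps(\pi_{k-1}x)=V_\eps(u_0e_k+y)$. Together with \eqref{e:dp} and \eqref{e:proj}, it also gives, for $n\geq1$,
\[
V_\eps(u_{n-1}e_k+y)\geq V_\eps\big(u_n^p(e_1+\dots+e_{k-1})+u_ne_k+y\big)\geq G_{k-1}(u_n^p)+V_\eps(u_ne_k+y).
\]
Chain these inequalities, and then use $u_n\to0$ and \eqref{e:lsc}.
\end{proof}

We next estimate the growth of $V_\eps$ as $\eps\searrow0$.

\begin{proposition}\label{p:growth}
There is $c>0$ such that the following hold for every $x\in Q$.
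\begin{enumerate}
\item $V_\eps(x)\geq c\,\eps^{-(2-2\theta^{N-1})}$ for all sufficiently small $\eps$.
\item If $\theta=1$, then $V_\eps(x)\geq c\ln^{N-1}(2/\eps)$ for all sufficiently small $\eps$. If also $\mu<1$, then the exponent $N-1$ may be replaced by $N$.
\item If $\Lambda=[0,1]$ and $\gamma<2-\theta^{N-2}$, then $\eps^\gamma V_\eps(x)\to+\infty$ as $\eps\searrow0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The symbol $\asymp$ will mean that the quotient of the two sides lies between positive constants that are independent of $\eps\in\oc{0,1}$ and of $x$. Put
\[
w_1:=2\eps/\mu,\qquad w_k:=\psi_k(2w_{k-1}^\theta)\quad(2\leq k\leq N).
\]
Because $2p-1\geq1$, the quotient $\psi_k(v)/v\geq1$ is bounded for bounded $v>0$. Hence $w_k\asymp\eps^{\theta^{k-1}}$. We claim that there are constants $c_k>0$ with
\begin{equation}\label{e:Glower}
G_k(w_k)\geq c_k\,\eps^{2\theta^{k-1}-2}\quad(k\in I).
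\end{equation}
This holds for $k=1$, as $G_1(w_1)\geq1$. For $k\geq2$, let $v:=w_{k-1}^\theta$ and $u_n:=\varphi_k^n(w_k)$. Then $u_1=2v$, and for $n\geq1$,
\[
u_n-u_{n+1}=(k-1)p\,u_{n+1}^{2p-1}\leq(k-1)p\,(2v)^{2p-1}.
\]
Thus $u_n\geq v$ for $1\leq n\leq1+\ell$, where
\[
\ell:=\frac{v}{(k-1)p\,(2v)^{2p-1}}\asymp w_{k-1}^{2\theta-2}\asymp\eps^{2\theta^{k-1}-2\theta^{k-2}}.
\]
There are at least $\ell$ such integers $n$, and $v^p=w_{k-1}$. Hence $G_k(w_k)\geq\ell\,G_{k-1}(w_{k-1})$, and \eqref{e:Glower} follows by induction.

Now put $u:=x_N>0$. By Proposition~\ref{p:cascade}, $V_\eps(x)\geq V_\eps(ue_N)\geq G_N(u)$.

\emph{(i)}: For small $\eps$ we have $w_N\leq u$, so \eqref{e:Glower} applies.

\emph{(ii)}: Here $\varphi_k(u)=u/k$. By \eqref{e:G}, $G_N(u)$ is the number of integer tuples with $n_1\geq0$, $n_2,\dots,n_N\geq1$, and
\[
\mu u\,(1-\mu)^{n_1}2^{-n_2}\cdots N^{-n_N}>\eps.
\]
Once $\sqrt\eps<\mu u$, this inequality holds as soon as each of the $N$ powers is at least $\eps^{1/(2N)}$. For small $\eps$, that leaves at least a constant multiple of $\ln(2/\eps)$ choices for each of $n_2,\dots,n_N$, with a constant independent of $u$. The same is true of $n_1$ if $\mu<1$, and $n_1=0$ is always allowed.

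\emph{(iii)}: Put $w:=w_{N-1}$, and let $\eps$ be so small that $w\leq\varphi_N(u/2)^p$. Take $u'\in[u/2,u]$ and $v:=\varphi_N(u')$. By \eqref{e:proj}, the step from $u'e_N$ towards $C_N$ with parameter $w/v^p\in\oc{0,1}$ ends at $w(e_1+\dots+e_{N-1})+u''e_N$, where $0<u''\leq u'$ and
\[
u'-u''=\frac{w}{v^p}(N-1)p\,v^{2p-1}\leq(N-1)p\,u^{p-1}w.
\]
By \eqref{e:dp} and Proposition~\ref{p:cascade}, $V_\eps(u'e_N)\geq G_{N-1}(w)+V_\eps(u''e_N)$. Starting from $u'=u$, we may repeat this as long as the last coordinate is at least $u/2$. Therefore
\[
V_\eps(x)\geq\frac{u^{2-p}}{2(N-1)p\,w}\,G_{N-1}(w).
\]
By \eqref{e:Glower} and $w\asymp\eps^{\theta^{N-2}}$, the right side is at least a constant multiple of $u^{2-p}\eps^{\theta^{N-2}-2}$.
\end{proof}

It remains to assemble finite segments into a single trajectory.

\begin{example}[the main result is sharp]\label{ex:sharp}
Let $N\geq2$ and $\lambda,\theta\in\oc{0,1}$. Consider the innately $\theta$-regular collection \eqref{e:sets} and any starting point in $Q$.
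\begin{enumerate}
\item There is a $[\lambda,2-\lambda]$-trajectory with $\limsup_{\eps\searrow0}M(\eps)/\Phi_N(\eps)>0$.
\item If $\theta<1$, then there is a $\{1\}$-trajectory with
\[
\sum_{n=0}^\infty s_n^\gamma=+\infty\quad\text{for all $\gamma\in\oc{0,2-2\theta^{N-1}}$.}
\]
\item There is a $[0,1]$-trajectory with
\[
\sum_{n=0}^\infty s_n^\gamma=+\infty\quad\text{for all $\gamma\in\oo{0,2-\theta^{N-2}}$.}
\]
\end{enumerate}
\end{example}
\begin{proof}
Regularity is Proposition~\ref{p:exreg}. We concatenate finite segments, numbered $j=1,2,\dots$. By Proposition~\ref{p:exproj}, each of them ends in $Q$, so Proposition~\ref{p:growth} applies at the start of the next one.

\emph{(i) and (ii)}: Take $\mu:=1$ if $\theta<1$, and $\mu:=\lambda$ if $\theta=1$. Let $\Lambda:=\{\mu,1\}\subseteq[\lambda,2-\lambda]$. By Proposition~\ref{p:growth}(i) and (ii), we can choose $\eps_j\in\oc{0,1/j}$ and a $j$th segment with at least $\frac c2\Phi_N(\eps_j)$ steps longer than $\eps_j$. This proves (i). If $\theta<1$ and $0<\gamma\leq2-2\theta^{N-1}$, then every segment contributes at least $c/2$ to $\sum_ns_n^\gamma$. This proves (ii).

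\emph{(iii)}: Take $\mu:=1$, $\Lambda:=[0,1]$, and $\gamma_j:=2-\theta^{N-2}-1/j$. By Proposition~\ref{p:growth}(iii), we can choose $\eps_j\in\oc{0,1}$ and a $j$th segment with at least $\eps_j^{-\gamma_j}$ steps longer than $\eps_j$. That segment contributes at least $1$ to $\sum_ns_n^\gamma$ whenever $0<\gamma\leq\gamma_j$.
\end{proof}

\begin{remark}
For $m=N$, every exponent $\gamma>0$ excluded in Theorem~\ref{t:main}(i) or (ii) thus gives a divergent series for some trajectory of the corresponding type. The exponents in Corollary~\ref{c:cones} are optimal as well. To see this, use \eqref{e:sets} with $\theta=1$ and $\min\{N,q\}$ cones. If $N>q$, repeat some of the cones; if $N<q$, replace each $C_k$ by $C_k\times\{0\}\subseteq\RR^q$.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{B95}
H.H. Bauschke, A norm convergence result on random products of relaxed projections in Hilbert space, \emph{Trans. Amer. Math. Soc.} 347 (1995), 1365--1373.

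\bibitem{BB}
H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, \emph{SIAM Rev.} 38 (1996), 367--426.

\bibitem{BBL}
H.H. Bauschke, J.M. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, \emph{Math. Program.} 86 (1999), 135--160.

\bibitem{BC}
H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{BT}
H.H. Bauschke and T.T. Tung, The G\"unt\"urk-Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002, 2026.

\bibitem{BT2}
H.H. Bauschke and T.T. Tung, Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544, 2026.

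\bibitem{BCR}
J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BLT}
J.M. Borwein, G. Li, and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J. Optim.} 27 (2017), 1--33.

\bibitem{BLY}
J.M. Borwein, G. Li, and L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, \emph{SIAM J. Optim.} 24 (2014), 498--527.

\bibitem{Br}
L.M. Bregman, The method of successive projection for finding a common point of convex sets, \emph{Soviet Math. Dokl.} 6 (1965), 688--692.

\bibitem{Ch}
B. Chazelle, The total $s$-energy of a multiagent system, \emph{SIAM J. Control Optim.} 49 (2011), 1680--1706.

\bibitem{GT}
C.S. G\"unt\"urk and N.T. Thao, Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements, \emph{Pure Appl. Funct. Anal.} (2023); see also arXiv:1901.07516.

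\bibitem{RC}
D. Reem and Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797, 2026.

\bibitem{VEB}
A. Vladimirov, L. Elsner, and W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, \emph{Linear Algebra Appl.} 312 (2000), 125--134.

\bibitem{ST}
\emph{What does straight-through SGD converge to? Rounded activations and quantized weights}, preprint, arXiv:2612.41547.

\end{thebibliography}

\end{document}
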